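# On the Chvátal Rank of the $p$-Median Relaxation of a Rooted Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona showed that on a $Y$-free graph one round of Chvátal–Gomory cuts turns the linear relaxation of the $p$-median problem into the $p$-median polytope. On a tree directed away from its root no cut is needed. We show that directing the arcs towards the root can lead to the opposite extreme. Let the tree have $n$ nodes, and let $p$ be at distance $\Omega(n)$ from both ends of its feasible range. For the comb the Chvátal rank is $\Omega(n^2)$, the largest order possible in the 0-1 cube. It is $\Omega(n^2/\log^4 n)$ for *every* full binary tree, and at least $n^2/\log^{O(1)}n$ for almost every labelled rooted tree. For the comb the bound persists after adding all valid inequalities with integer coefficients of absolute value at most $2^{\delta n}$, for a small $\delta>0$.

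## 1. Introduction

In the $p$-median problem on a directed graph $G=(V,E)$, one opens $p$ nodes and sends every other node along an arc to an open node, at minimum cost. The usual relaxation $P_p(G)$ is given by

$$\sum_{v':(v,v')\in E}x(v,v')=1-y(v)\qquad\forall v\in V,\tag{1}$$

$$0\le x(v,v')\le y(v')\qquad\forall (v,v')\in E,\tag{2}$$

$$0\le y\le1,\qquad \sum_{v\in V}y(v)=p.\tag{3}$$

Its integer hull is the $p$-median polytope $pMP(G)$.

The graph $Y$ consists of two arcs entering a node and one arc leaving it. Baïou and Barahona [2] proved that for $Y$-free oriented graphs, (1)–(3) and the odd cycle inequalities describe $pMP(G)$. Each odd cycle inequality comes from one rounding step, so $P_p(G)$ has Chvátal rank at most one. For a tree directed away from its root the rank is zero.

Here we reverse the arcs and study *in-trees*, where every arc goes from a child to its parent. They look like the mildest graphs containing a $Y$. The problem is solved by dynamic programming, and the relaxation is integral once the equation in (3) is dropped. Nevertheless, we prove the following bounds for in-trees on $n$ nodes, when $p$ is at distance $\Omega(n)$ from both ends of its feasible range. One may take $p=\lceil 3n/4\rceil$.

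- For the comb, a path with one leaf attached to each node, the rank is $\Omega(n^2)$. This stays true after adding all valid inequalities with integer coefficients of absolute value at most $2^{\delta n}$, for a small $\delta>0$ (Theorem 10).
- For every in-tree of bounded degree with $\Omega(n)$ arcs joining the centres of two $Y$'s, the rank is $\Omega(n^2/\log^4n)$. This covers all full binary trees (Theorem 13 and Corollary 14).
- For almost every labelled rooted tree, the rank is at least $n^2/\log^{O(1)}n$ (Corollary 14).

So the theorem of [2] cannot be extended to oriented trees by allowing $o(n^2)$ rounds of cuts, even together with new inequalities of subexponential coefficients.

The work following [2] has located the graphs on which simple systems suffice. Stauffer [13] derived the $Y$-free case from matching theory. Baïou and Barahona characterized the graphs for which (1)–(3) is integral [3], and the oriented graphs for which the odd cycle inequalities are enough [4]. With Correa [5], they characterized when fixing the number of facilities preserves integrality in a prize-collecting model. Our question is how large the rank becomes outside such classes.

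Chvátal, Cook and Hartmann [8] proved lower bounds, at most linear in the dimension, for several combinatorial relaxations. Eisenbrand and Schulz [10] showed that a polytope in $[0,1]^d$ has rank $O(d^2\log d)$, and a recent preprint of Del Pia [9] improves this to $O(d^2)$. The closest earlier result is that of Rothvoß and Sanità [12], who found polytopes of rank $\Omega(d^2)$. These are convex hulls of one fractional point and a knapsack polytope with random, exponentially large weights. We take from [8, 12] the method of following a point along a segment, and from [12] the idea of a valid inequality that no short integer vector approximates. Our contribution is to find such inequalities on faces of a fixed system with coefficients $0,\pm1$, and to do so inside every sufficiently branching tree of small degree.

We need some notation. The *closure* of a rational polytope $P$ is the set of points satisfying $cu\le\lfloor\beta\rfloor$ whenever $c$ is integral and $cu\le\beta$ is valid for $P$ [7]. Write $P^{(t)}$ for the $t$-th closure and $P_I$ for the integer hull. The *rank* of $P$ is the least $t$ with $P^{(t)}=P_I$.

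Let $T$ be an in-tree with $n$ nodes and root $r$. Put $u(v)=1-y(v)$. For $v\neq r$ this is also the value of $x$ on the arc leaving $v$. Then $P_p(T)$ becomes

$$0\le u\le 1,\quad u(r)=0,\quad u(v)+u(v')\le1\ \ \forall (v,v')\in E,\quad \sum_{v\in V}u(v)=n-p.\tag{4}$$

This change of variables is integral in both directions, so it preserves ranks. Let $p_0$ be the least $p$ with $pMP(T)\neq\emptyset$. Then $n-p_0$ is the largest size of a stable set of $T-r$, so $p_0\le(n+1)/2$. We call $p$ *$\eta$-central* if $p_0+\eta n\le p\le n-\eta n$.

For $\Gamma\ge1$, let $P_p^\Gamma(T)$ be obtained from $P_p(T)$ by adding every inequality valid for $pMP(T)$ whose coefficients on $(x,y)$ are integers of absolute value at most $\Gamma$. Closure is monotone, so the rank of $P_p(T)$ is at least that of $P_p^\Gamma(T)$.

Section 2 gives a criterion for large rank. Section 3 builds systems of small equations that have no good integer approximations, and Section 4 turns them into faces of (4). Section 5 treats the comb, and Section 6 treats other trees.

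## 2. Points that survive many rounds

Let $P$ be a rational polytope, $X$ a set of integer points of $P$, and $o\in\operatorname{conv}X$. Define

$$g(c)=\max_{u\in X}cu-co\ \ge0.$$

The next lemma is a form of the argument with critical vectors in [12].

**Lemma 1.** *Let $\gamma>1$ and $0<\epsilon_1<\epsilon_0$. Let $w$ be a vector with $o+\epsilon_0w\in P$ and $o+\epsilon w\notin P_I$ for all $\epsilon>0$. Suppose that no integer vector $c$ and no $\epsilon\in[\epsilon_1,\epsilon_0]$ satisfy*

$$g(c)<\epsilon\,cw<\gamma.\tag{5}$$

*Then the rank of $P$ is at least $(\gamma-1)\ln(\epsilon_0/\epsilon_1)$.*

*Proof.* Suppose that $o+\epsilon w\in P^{(t)}$ with $\epsilon\in[\epsilon_1,\epsilon_0]$, and put $u'=o+(1-1/\gamma)\epsilon w$. Let $cu\le\beta$ be valid for $P^{(t)}$, with $c$ integral. If $\epsilon\,cw\le g(c)$, then $cu'\le\max_{u\in X}cu\le\lfloor\beta\rfloor$. Otherwise $\epsilon\,cw\ge\gamma$, and $cu'\le\beta-1$. Hence $u'\in P^{(t+1)}$.

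Since $(1-1/\gamma)^t\ge e^{-t/(\gamma-1)}$, induction gives $P^{(t)}\ne P_I$ for all $t\le(\gamma-1)\ln(\epsilon_0/\epsilon_1)$. □

## 3. Rigid schedules

Consider a disjoint union of undirected paths, whose nodes we call *cells*. A *configuration* assigns positive real values to some cells. These are *occupied*, and the others are *empty*. A *run* is a maximal path of occupied cells. We require the values along each run to have one of the forms

$$(a),\qquad(a,a),\qquad(a,a+b,b),\qquad(a,a,a,a).$$

A *schedule of length $M$* is a sequence $C_1,\dots,C_M$ of configurations with two properties.

- A cell occupied in two consecutive configurations has the same value in both.
- $C_1$ consists of a positive even number $N$ of runs $(1,1)$. We denote their cells by $(v_i,v_i')$, $i=1,\dots,N$, and call $v_i$ a *unit*.

A *labelling* consists of an integer $\lambda$ and an integer $\xi_t(v)$ for each $t$ and each cell $v$ occupied in $C_t$. We require $\xi_t(v)=\xi_{t-1}(v)$ whenever both are defined. A labelling is subjected to the following *tests*, where $\alpha_1,\alpha_2,\dots$ are the labels along a run.

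| Object | Tests |
|---|---|
| each unit $v_i$ | $\xi_1(v_i)=\lambda$ |
| each run of two cells in each $C_t$ | $\alpha_1=\alpha_2$ |
| each run of three cells in each $C_t$ | $\alpha_1+\alpha_3=\alpha_2$ |
| each run of four cells in each $C_t$ | $\alpha_1=\alpha_2$ and $\alpha_3=\alpha_4$ |

The *defect* of a test is the absolute difference of its two sides. The defect $D$ of the labelling is the sum over all tests. The schedule is *$(D_0,\Lambda)$-rigid* if every labelling with $0<|\lambda|\le\Lambda$ has $D\ge D_0$.

Call a run of one cell a *token*. We build schedules from the operations below. A dot is an empty cell, and the cells adjacent to the displayed window must be empty.

$$\begin{array}{ll}
\text{move:}&(a,\cdot)\to(a,a)\to(\cdot,a),\\
\text{copy:}&(\cdot,a,\cdot,\cdot)\to(\cdot,a,a,\cdot)\to(a,a,a,a)\to(a,\cdot,\cdot,a),\\
\text{split:}&(\cdot,a+b,\cdot)\to(a,a+b,b)\to(a,\cdot,b),\\
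\text{create:}&(\cdot)\to(a).
\end{array}$$

Their reversals in time are called *move*, *identify*, *add* and *erase*. Different operations have different tests, and the defect of an operation is the total defect of its tests.

Among the tokens entering or leaving a move, a copy or an identification, any two labels differ by at most the defect of the operation. In a split or an addition, the defect is the absolute difference between the label of the whole and the sum of the labels of the parts.

**Lemma 2.** *On a path of six cells, an operation on one token or on two consecutive tokens can be carried out in $O(1)$ steps, using additional moves, if there are at most three tokens before and after it.*

*Proof.* Tokens can be pushed to cells $1,3,5$, so moves connect any two placements with the same order. This also makes room to create a token. In a copy, a split or their reversals, at most one token is not involved. Put it in the end cell on its side, leave the next cell empty, and work in the other four. □

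Our first schedule has bounded length and uses one long path. Halving recurrences are a familiar source of large coefficients, see for instance [6]. We need the stronger property that integer approximations have linear defect.

**Lemma 3.** *For every large odd $m$ there is an $(m/40,\,2^{m/4})$-rigid schedule of length $O(1)$ on a path of $8(m+1)$ cells.*

*Proof.* Given $b\in\{0,1\}^m$, put $a_0=1$ and $a_j=(a_{j-1}+b_j)/2$. For $j=0,\dots,m$, *block $j$* consists of the cells $8j+1,\dots,8j+6$. Each block starts with one run $(1,1)$ and empties the cell that is not the unit. Block 0 moves its token to its last cell.

In parallel, each block $j\ge1$ proceeds as follows.

1. Create a token $a_{j-1}$ to the left of the unit, and copy it.
2. If $b_j=1$, add the unit to the right copy. Otherwise erase the unit. The tokens are now $a_{j-1},2a_j$.
3. Split $2a_j$ into $a_j,a_j$, and identify these two tokens.
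4. Move $a_{j-1}$ to the first cell and $a_j$ to the last cell.

Blocks that finish early wait. Then, for all $j\ge1$ at once, identify the last token of block $j-1$ with the first token of block $j$, using the two cells between them. By Lemma 2 the length is bounded by an absolute constant.

Take a labelling of defect $D$. Let $\chi_j$ be the label of the last token of block $j$ just before the final identifications. Put

$$e_0=\chi_0-\lambda,\qquad e_j=2\chi_j-\chi_{j-1}-b_j\lambda\quad(j\ge1).$$

Following the tokens shows that $|e_j|$ is at most twice the total defect of the operations of block $j$, its unit test, and the identification on its left. Hence $\|e\|_1\le2D$. Also

$$2^m\chi_m=\lambda+e_0+\sum_{j=1}^m2^{j-1}(b_j\lambda+e_j).$$

Thus $|\chi_m|\le|\lambda|+\|e\|_1$. If $\lambda\ne0$, the triple $(\lambda,\chi_m,e)$ determines $b$.

If the schedule of $b$ is not rigid, then $b$ is determined by a triple with $0<|\lambda|\le2^{m/4}$ and $\|e\|_1\le m/20$. For large $m$ there are at most $6\cdot2^{m/2}$ choices for $(\lambda,\chi_m)$. The number of choices for $e$ is at most

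$$16^{m/20}\sum_{e\in\mathbb Z^{m+1}}16^{-\|e\|_1}=2^{m/5}(17/15)^{m+1}\le2^{2m/5}.$$

Since $6\cdot2^{9m/10}<2^m$ for large $m$, some $b$ gives a rigid schedule. □

The second schedule uses only short paths, at the price of logarithmic length. Its rigidity is the distance property of Chinese remainder codes.

**Lemma 4.** *For every large even $N$ there is an $(N/2,\,N^{N/2})$-rigid schedule of length $O(\log N)$ on $N$ paths of six cells.*

*Proof.* Assign to the paths distinct primes in $(N,N^2]$. The path with prime $q$ starts with a run $(1,1)$, keeps the unit, and creates a token $1/q$ to its left. Its tokens are $1/q,\ h/q$ with $h=q$. While $h>1$, do the following.

- If $h$ is odd, split $h/q$ into $1/q$ and $(h-1)/q$, identify the first two tokens, and replace $h$ by $h-1$.
- If $h$ is even, split $h/q$ into equal halves, identify them, and replace $h$ by $h/2$.

When $h=1$, identify the two tokens. All paths work in parallel, and the length is $O(\log N)$.

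Suppose that all tests on this path, including its unit test, have defect zero. Then the left token has the same integer label $\chi$ at every stage. Going backwards, the right token has label $h\chi$ at every stage. Hence $\lambda=q\chi$.

Defects are integers. So if $D<N/2$, more than $N/2$ of the primes divide $\lambda$. Then $\lambda=0$ or $|\lambda|>N^{N/2}$. □

## 4. The polytope of a schedule

Fix a schedule $C_1,\dots,C_M$. We define a polytope $K$ in which a single equation decides which configuration is in force.

A cell has a *pair of time 1* if it is occupied in $C_1$. For $t\ge2$, it has a *pair of time $t$* if it is occupied in exactly one of $C_{t-1},C_t$. Each cell has at most $M$ pairs. Let $B$ be the total number of pairs. Denote the pairs of time 1 at $v_i$ and $v_i'$ by $\pi_i$ and $\bar\pi_i$.

The *states* are $s=-1,0,1,\dots,M$. Put $\ell_{-1}=N/2$ and $\ell_0=3N/2$. For $t\ge1$, let $\ell_t$ be the number of pairs of time at most $t$. Note that $0\le\ell_s\le B$.

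There is a variable $z(v)$ for each cell, two variables $\pi^+,\pi^-$ for each pair $\pi$, and a variable $h_s$ for each state. All lie in $[0,1]$. Write $\ell=\sum_\pi(\pi^++\pi^-)$. The polytope $K$ is defined by these bounds and

$$z(v)+z(v')\le1\quad\text{for adjacent cells }v,v',\tag{6}$$

$$\pi^+\le z(v),\quad\pi^-\le1-z(v)\quad\text{for each pair $\pi$ of }v,\tag{7}$$

$$\ell+\sum_s(2B+1-\ell_s)h_s=2B+1.\tag{8}$$

By (7) we have $0\le\ell\le B$, and each $h_s$ has coefficient at least $B+1$. So an integer point of $K$ has $h_s=1$ for exactly one state $s$, and then $\ell=\ell_s$.

For each state we define a set $X_s$ of integer points of $K$ with $h_s=1$. Variables not mentioned are zero.

- $X_{-1}$: choose $I\subset\{1,\dots,N\}$ of size $N/2$, and set $z(v_i)=\pi_i^+=1$ for $i\in I$.
- $X_0$: choose such a set $I$. Set $z(v_i')=\bar\pi_i^+=1$ for all $i$, and $\pi_i^-=1$ for $i\in I$.
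- $X_t$, $t\ge1$: in each run of $C_t$ choose a stable set of maximum value, and set $z=1$ on it. For each pair of time at most $t$, at a cell $v$, set $\pi^+=z(v)$ and $\pi^-=1-z(v)$.

In the last case, a token allows one choice. A run of two cells allows $\{1\}$ and $\{2\}$. A run of three allows $\{1,3\}$ and $\{2\}$. A run of four allows $\{1,3\}$, $\{1,4\}$ and $\{2,4\}$.

Let $X=\bigcup_sX_s$. Let $o_s$ be the average of $X_s$, and let $o$ be the average of the $M+2$ points $o_s$. Let $w$ have entries $1,1,-1$ at $z(v_1),\pi_1^+,\pi_1^-$ and zero elsewhere. Put $\sigma=6(M+2)$.

**Lemma 5.** *We have $o+\epsilon w\in K$ for $0\le\epsilon\le1/\sigma$.*

*Proof.* In $o_{-1}$, raise $z(v_1)$ and $\pi_1^+$ from $1/2$ to 1. In $o_0$, lower $\pi_1^-$ from $1/2$ to 0. Both points still satisfy the bounds, (6) and (7). By averaging, so does $o+w/(2M+4)$. Moving along $w$ preserves (8), and convexity finishes the proof. □

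**Lemma 6.** *We have $o+\epsilon w\notin K_I$ for all $\epsilon>0$.*

*Proof.* Let $f_t(v)$ be the value of $v$ in $C_t$, or 0 if $v$ is empty. Let $A\ge1$ bound all these values. We define a linear function $c^*$ of the pair variables. In a pair of time 1, the coefficients of $\pi^+,\pi^-$ are $0,-1$. In a pair of time $t\ge2$ at $v$, they are

$$f_t(v)-tA,\qquad f_{t-1}(v)-tA.$$

Put $\mu_{-1}=0$, $\mu_0=1$, and $\mu_t=tA$ for $t\ge1$.

**Claim.** *Every point of $X_s$ maximizes $c^*+\mu_s\ell$ over the 0-1 solutions of (6) and (7).*

For $s=-1$, no coefficient is positive, and the points of $X_{-1}$ have value 0.

For $s=0$, the only positive coefficients are those of $\pi_i^+$ and $\bar\pi_i^+$, and they equal 1. For each $i$ at most one of these two variables is 1. So the maximum is at most $N$, which is the value on $X_0$.

For $s=t\ge1$, pairs of time at most $t$ have nonnegative coefficients, and later pairs have nonpositive coefficients. Given $z$, it is therefore optimal to set the pair variables as in the definition of $X_t$. By telescoping, the objective then equals a constant plus $\sum_vf_t(v)z(v)$. The points of $X_t$ maximize this. The claim follows.

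Since $\ell=\ell_s$ on $X_s$, the function $c^*$ has a constant value $W_s$ there. No integer point of $K$ with $h_s=1$ has a larger value. Hence

$$c^*-\sum_sW_sh_s\le0$$

is valid for $K_I$ and tight at $o$. Its left-hand side equals $\epsilon$ at $o+\epsilon w$. □

**Lemma 7.** *For every integer vector $c$ there is a labelling with*

$$D\le\sigma g(c)\qquad\text{and}\qquad|cw-\lambda|\le D.$$

*Proof.* Write $c[\,\cdot\,]$ for the coefficient of a variable. Define

$$\xi_t(v)=c[z(v)]+\sum_\pi\big(c[\pi^+]-c[\pi^-]\big),$$

where the sum is over the pairs of $v$ of time at most $t$. A cell occupied in both $C_{t-1}$ and $C_t$ has no pair of time $t$, so it keeps its label.

Put $\phi_i=c[z(v_i)]+c[\pi_i^+]$ and $\psi_i=c[\pi_i^-]$. Let $\phi$ and $\psi$ be integer medians of these two lists, and set $\lambda=\phi-\psi$. We have $\xi_1(v_i)=\phi_i-\psi_i$ and $cw=\xi_1(v_1)$. The unit test of $v_1$ gives $|cw-\lambda|\le D$.

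Let $g_s$ be the maximum of $c$ on $X_s$ minus $co_s$. Then $\sum_sg_s\le(M+2)g(c)$. Taking for $I$ the larger half of each list gives

$$g_{-1}=\tfrac12\sum_i|\phi_i-\phi|,\qquad g_0=\tfrac12\sum_i|\psi_i-\psi|.$$

So the unit tests have total defect at most $2(g_{-1}+g_0)$.

On $X_t$, $t\ge1$, the function $c$ equals a constant plus $\sum_v\xi_t(v)z(v)$, summed over the occupied cells. The choices in different runs are independent. Thus $g_t$ is the sum, over the runs, of the best value of a choice minus the average value.

A run has at most three choices, so its term is at least one third of the difference between its best and worst values. It has at most two tests, and the defect of each is the absolute difference between the values of two choices. So the tests of $C_t$ have total defect at most $6g_t$. Altogether $D\le6\sum_sg_s\le\sigma g(c)$. □

We now place $K$ in an in-tree $T$. Colour the nodes white and black by the parity of their depth, and ignore directions when speaking of edges and subtrees. An *embedding* of the schedule is a set $U\subseteq V\setminus\{r\}$ partitioned as follows.

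- Each cell $v$ has a subtree $Z_v$ with colour classes of equal size. One class is called positive and the other negative.
- Each pair $\pi$ of $v$ has two nodes. The node for $\pi^+$ is adjacent to a negative node of $Z_v$, and the node for $\pi^-$ to a positive one.
- Each state $s$ has a subtree $H_s$ with $2B+1-\ell_s$ more white nodes than black nodes.

For adjacent cells $v,v'$, an edge must join a positive node of $Z_v$ to a positive node of $Z_{v'}$. There must be no further edges inside $U$. Write $\overline U$ for $U$ together with its neighbours.

**Proposition 8.** *Let $p$ be $\eta$-central. Suppose that a $(D_0,\Lambda)$-rigid schedule of length $M$ has an embedding in $T$ with $|\overline U|\le\eta n$. If $\Gamma\ge1$, $D_0>\sigma=6(M+2)$ and $\Lambda>4n\Gamma D_0$, then the rank of $P_p^\Gamma(T)$ is at least*

$$\Big(\frac{D_0}{\sigma}-1\Big)\ln\frac{\Lambda}{4n\Gamma D_0}.$$

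*Proof.* Given a point of $K$, set $u=z(v)$ on the positive nodes of $Z_v$ and $u=1-z(v)$ on its negative nodes. Set $u=h_s$ on the white nodes of $H_s$ and $u=1-h_s$ on its black nodes. Give the nodes of each pair the values $\pi^+,\pi^-$.

The edge inequalities of (4) inside $Z_v$ and $H_s$ are tight, and the others inside $U$ become (6) and (7). Equation (8) says exactly that the sum of $u$ over $U$ equals a certain integer $q_0$, where $0\le q_0\le\eta n$.

Deleting $\overline U$ from a largest stable set of $T-r$ leaves at least $n-p_0-\eta n\ge n-p$ nodes. Also $n-p\ge q_0$. Set $u=1$ on $n-p-q_0$ of these nodes, and $u=0$ on all other nodes outside $U$.

This identifies $K$ with a face of $P_p(T)$, and the integer points of $K$ with those of the face. We regard $X$, $o$ and $w$ as lying in the larger space. By Lemma 6, $o+\epsilon w\notin pMP(T)$ for $\epsilon>0$. An integer vector $c$ restricts to an integer linear function on $K$ plus a constant, so Lemma 7 applies to it.

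We apply Lemma 1 with

$$\gamma=\frac{D_0}{\sigma},\qquad\epsilon_0=\frac1{2n\Gamma\sigma},\qquad\epsilon_1=\frac{2\gamma}{\Lambda}.$$

**Claim 1.** $o+\epsilon_0w\in P_p^\Gamma(T)$.

By Lemma 5 this point is in $P_p(T)$. Let $cu\le\beta$ be one of the added inequalities, so that $\beta\ge co+g(c)$. Its coefficients in the variables $u$ are at most $2\Gamma$ in absolute value, and $w$ has entries $0,\pm1$. Hence $|cw|\le2n\Gamma\le\Lambda$.

Take the labelling of Lemma 7. If $D\ge1$, then $g(c)\ge1/\sigma\ge\epsilon_0\,cw$. If $D=0$, then $cw=\lambda$, and rigidity gives $cw=0$. In both cases the point satisfies the inequality.

**Claim 2.** *No integer $c$ and no $\epsilon\in[\epsilon_1,\epsilon_0]$ satisfy (5).*

Otherwise the labelling of Lemma 7 has $D\le\sigma g(c)<D_0$. Moreover $cw>g(c)/\epsilon\ge\sigma g(c)\ge D$. Since $|cw-\lambda|\le D$, we obtain

$$0<\lambda<2\,cw<2\gamma/\epsilon_1=\Lambda.$$

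This contradicts rigidity.

Lemma 1 now gives the stated bound. □

## 5. The rank of $P_p(T)$, when $T$ is a comb

It remains to find embeddings. A *branch node* of a tree is a node of degree at least three in that tree. For a subtree $S$, let $d(S)$ be its number of white nodes minus its number of black nodes. Every edge has one end of each colour, so

$$d(S)=1+\sum_{v\in S\text{ black}}(\deg_Sv-2),\qquad -d(S)=1+\sum_{v\in S\text{ white}}(\deg_Sv-2).\tag{9}$$

**Lemma 9.** *Let $R$ be a tree.*

*(i) If $R$ has at least $h\ge1$ black branch nodes, it has a subtree $S$ with $d(S)=h$.*

*(ii) Suppose that $R$ has at least $6M+8$ branch nodes of each colour, and let $a,a'$ be nodes of $R$. Then some subtree $Z$ contains $a,a'$, satisfies $d(Z)=0$, and has at least $M$ neighbours of each colour in $R\setminus Z$.*

*Proof.* (i) Delete all black leaves. The remaining black nodes keep their degrees, so (9) gives $d\ge h+1$. Grow this tree from a white node, one node at a time. The value of $d$ starts at 1 and changes by one at each step, so it passes through $h$.

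(ii) Choose $M+1$ branch nodes of each colour and three neighbours of each. Let $S_0$ be the smallest subtree containing these neighbours and $a,a'$. It has at most $6M+8$ leaves, and the chosen branch nodes are branch nodes of $S_0$. By symmetry assume $d(S_0)\le0$.

Obtain $S_1$ from $R$ by deleting the black leaves outside $S_0$. Every black leaf of $S_1$ is a leaf of $S_0$, so (9) gives $d(S_1)\ge1$. Growing $S_0$ into $S_1$, we meet a subtree $S\supseteq S_0$ with $d(S)=0$.

By (9), $S$ has at least $M+2$ leaves of each colour. Remove $M$ leaves of each colour, other than $a,a'$, and call the result $Z$. □

Suppose that $R_1,\dots,R_k$ are disjoint subtrees of $T-r$, each satisfying the hypothesis of (ii), and that an edge joins $R_j$ to $R_{j+1}$ for each $j<k$. Suppose also that the ends of these joining edges in any one $R_j$ have the same colour. We call this a *chain*.

A chain accommodates a path of $k$ cells with all their pairs. Indeed, apply (ii) in each $R_j$ with the ends of the joining edges as $a,a'$, and call their colour positive. Take the nodes for the pairs among the neighbours supplied by (ii). The nodes used form a subtree of $T$, so there are no unwanted edges.

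The *comb* on $n=2k$ nodes has a spine $s_k\to s_{k-1}\to\dots\to s_1$ and one further leaf with an arc into each $s_i$.

**Theorem 10.** *For every $\eta>0$ there is $\delta>0$ such that the following holds for all large even $n$. If $T$ is the comb on $n$ nodes, $p$ is $\eta$-central and $\Gamma=2^{\delta n}$, then $P_p(T)$ and $P_p^\Gamma(T)$ have rank at least $\delta n^2$.*

*Proof.* Take the schedule of Lemma 3. It has $M=O(1)$ and $B=O(m)$. A segment of $j\geq 2$ consecutive spine nodes, with their leaves, has $j-2$ branch nodes of alternating colours.

Hence $8(m+1)$ consecutive segments, each with the odd number $12M+19$ of spine nodes, form a chain. By Lemma 9(i), each $H_s$ fits in a segment with $4B+4$ spine nodes. Place the chain and these $M+2$ segments along the spine, avoiding the root and separating them by unused spine nodes.

This is an embedding with $|\overline U|=O(m)$. Choose an odd $m=\Theta(n)$ for which it fits and $|\overline U|\le\eta n$. Proposition 8, with $D_0=m/40$, $\Lambda=2^{m/4}$ and any $1\le\Gamma\le2^{m/8}$, gives rank $\Omega(m^2)$. □

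By [9], the order $n^2$ is exact. Both the graph and $p$ are explicit: the counting argument of Lemma 3 only selects a face. Since $P_p^\Gamma(T)$ is not integral, every description of $pMP(T)$ with integer coefficients contains a coefficient of absolute value greater than $2^{\delta n}$.

## 6. The rank of $P_p(T)$, when $T$ has many adjacent $Y$'s

A general tree need not contain a long chain, so we use Lemma 4 instead.

A node of a rooted tree $R$ is *marked* if it has at least two children, one of which also has at least two children. Unless it is the root, it is then the centre of a $Y$ that is adjacent to the centre of another. Let $\kappa(R)$ be the number of marked nodes, computed within $R$. Let $R^v$ be the subtree formed by $v$ and its descendants. We use two observations.

(a) $R$ has at least $(\kappa(R)-1)/2$ branch nodes of each colour. Indeed, each marked node other than the root, together with a suitable child, gives an edge between branch nodes. Each node lies on at most two of these edges.

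(b) Deleting $R^v$ lowers $\kappa$ by at most $\kappa(R^v)+2$. Outside $R^v$, only the parent and grandparent of $v$ can lose their marks.

In the next two lemmas every node has at most $\Delta$ children, where $\Delta\ge2$ is an integer.

**Lemma 11.** *Let $\rho=12M+19$. A subtree $R$ of $T-r$ with $\kappa(R)\ge\Delta^{19}\rho$ contains a chain of six subtrees.*

*Proof.* Descend from the root $a_0$ of $R$ to a leaf, always passing to a child $a_{i+1}$ that maximizes $\kappa(R^{a_{i+1}})$. Put $f(i)=\kappa(R^{a_i})+1$. This sequence is nonincreasing, starts above $\Delta^{19}\rho$, ends at 1, and satisfies

$$f(i)\le2+\Delta\big(f(i+1)-1\big)\le\Delta f(i+1).$$

So for each $j=1,\dots,6$, two consecutive terms lie in $(\Delta^{3j-1}\rho,\ \Delta^{3j+1}\rho]$. Choose the index $i_j$ of one of them with $i_j\equiv j\pmod2$. For $j\ge2$ we have $i_j<i_{j-1}$ and $f(i_j)-f(i_{j-1})\ge\rho$.

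Let $R_1=R^{a_{i_1}}$, and $R_j=R^{a_{i_j}}\setminus R^{a_{i_{j-1}}}$ for $j\ge2$. By (b), $\kappa(R_j)\ge12M+17$. By (a), $R_j$ has at least $6M+8$ branch nodes of each colour. The ends of the joining edges in $R_j$ are among $a_{i_j}$ and $a_{i_{j-1}-1}$, which have the same colour. □

**Lemma 12.** *Let $\rho_1,\dots,\rho_k$ be positive integers with $2\Delta^2\sum_i\rho_i\le\kappa(T)$. Then $T-r$ contains disjoint, pairwise nonadjacent subtrees $S_1,\dots,S_k$ with $\kappa(S_i)\ge\rho_i$.*

*Proof.* At step $i$, let $R$ be what remains of $T$, and take a lowest node $v$ with $\kappa(R^v)>\Delta\rho_i$. Then $\kappa(R^v)\le\Delta^2\rho_i+1$, and some child $v'$ has $\kappa(R^{v'})\ge\rho_i$. Put $S_i=R^{v'}$ and delete $R^v$. The unused node $v$ separates $S_i$ from all later subtrees.

By (b), this step lowers $\kappa$ by at most $\Delta^2\rho_i+3\le2\Delta^2\rho_i$. So at the start of step $i$ we have $\kappa(R)\ge2\Delta^2\rho_i$, and $v$ exists. □

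**Theorem 13.** *For every $\eta>0$ there is $\delta>0$ such that the following holds for all large $n$. Let $T$ be an in-tree on $n$ nodes with $\kappa(T)\ge\eta n$ and in-degrees at most $\Delta$, an integer with $2\le\Delta\le\log n$. Let $p$ be $\eta$-central, and put*

$$\nu=\frac{n}{\Delta^{21}\log^2n},\qquad\Gamma=2^{\delta\nu}.$$

*Then $P_p(T)$ and $P_p^\Gamma(T)$ have rank at least $\delta\nu^2$.*

*Proof.* Take the schedule of Lemma 4 for an even $N\le n$. It has $M=O(\log n)$ and $B\le6NM$. To embed it, it suffices to find the following disjoint, pairwise nonadjacent subtrees of $T-r$.

- $N$ subtrees with $\kappa\ge\Delta^{19}(12M+19)$. By Lemma 11, each accommodates a path of six cells.
- $M+2$ subtrees with $\kappa\ge4B+3$. By (a) and Lemma 9(i), each accommodates one $H_s$.

The sum of these requirements is $O(\Delta^{19}N\log^2n)$. By Lemma 12, there is an even $N=\Theta(\nu)$ for which $T$ contains $\lceil3/\eta\rceil$ disjoint embeddings. The implied constants depend only on $\eta$. Since $\sum_{v\in V}(\deg v+1)<3n$, one of these embeddings has $|\overline U|\le\eta n$.

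The bound on $\Delta$ gives $\log N=\Theta(\log n)$. Apply Proposition 8 with $D_0=N/2$, $\Lambda=N^{N/2}$ and any $1\le\Gamma\le2^N$. The first factor is $\Omega(N/\log n)$ and the second is $\Omega(N\log n)$. So the rank is $\Omega(N^2)$. □

**Corollary 14.** *Fix $\eta>0$.*

*(i) If every node of an in-tree $T$ has zero or two children, then $P_p(T)$ has rank $\Omega(n^2/\log^4n)$ for every $\eta$-central $p$.*

*(ii) Let $T$ be a uniformly random labelled rooted tree on $n$ nodes, directed towards its root. With probability tending to one, $P_p(T)$ has rank $\Omega(n^2/\log^{46}n)$ for every $\eta$-central $p$.*

*Proof.* We may decrease $\eta$ before applying Theorem 13.

(i) There are $(n-3)/2$ nodes that are neither leaves nor the root, and each has a marked parent. Hence $\kappa(T)\ge(n-3)/4$. Take $\Delta=2$.

(ii) The maximum degree is $o(\log n)$ with probability tending to one [11]. For every fixed rooted tree $F$, the fraction of nodes $v$ with $T^v$ isomorphic to $F$ converges in probability to a positive constant [1]. Take for $F$ the full binary tree on five nodes, whose root is marked, and take $\Delta=\lfloor\log n\rfloor$. □

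We do not know whether the logarithmic factors in Corollary 14 can be removed. Theorem 13 also says nothing about in-trees in which the centres of the $Y$'s are never adjacent.
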